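# Pure Exploration of Paths Has a Fractional Width Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

In combinatorial pure exploration, the best path of a directed acyclic graph can be identified from $\tilde O(|V|^2\mathbf H)$ samples. Here $\mathbf H$ is the sum of inverse squared gaps, and $|V|$ bounds the width of the decision class. As the error probability tends to zero, one factor of $|V|$ suffices. We ask which power is correct at a fixed error probability, and show that it lies strictly between one and two. We give an algorithm that uses $\tilde O(|V|^{2-c}\mathbf H+n)$ samples on every acyclic graph with $n$ edges. We also construct series-parallel graphs of width $|V|$ on which every algorithm needs $\Omega(|V|^{1+c'}\mathbf H)$ samples. Both $c$ and $c'$ are positive absolute constants. The lower bound extends to bipartite matchings.

## 1 Introduction

In *combinatorial pure exploration (CPE)*, a learner samples individual arms in order to identify the feasible set of arms with the largest total mean. Chen, Lin, King, Lyu and Chen [6] introduced this problem together with two parameters: the hardness $\mathbf H$ of the rewards and the *width* of the decision class. Their CLUCB algorithm uses $\tilde O(\mathrm{width}^2\,\mathbf H)$ samples. Matroids have width at most two, and for them this bound is nearly optimal. For paths and matchings it becomes $\tilde O(|V|^2\mathbf H)$. Chen et al. conjectured that some dependence on the size of exchanges is unavoidable, and gave evidence for a linear one.

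The two factors of the width have different origins. One pays for the variance of a long sum. The other pays for a union bound over exponentially many competitors. The second disappears from the leading term as the error probability tends to zero, but at fixed confidence it cannot be removed for arbitrary decision classes [5]. For paths, the later algorithms of [5, 9] still pay both factors in the worst case. One might expect either that both are necessary, or that the structure of paths removes the second altogether.

The difficulty is that a part of the graph can be clearly suboptimal while containing many nearly tied choices. These ties contribute little to $\mathbf H$. To discard that part cheaply, the learner must estimate the weight of its best path without finding that path.

**Our results.** We show that both expectations are wrong. First, we present the Multiscale Path Elimination (MPE) algorithm, which lowers the exponent to $2-c$ on all directed acyclic graphs. Its analysis combines an exchange argument across scales with a compressed description of path weights that we call a *hub sketch*.

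Second, we prove that the exponent is at least $1+c'$, even on series-parallel graphs. A choice between a known edge and an unknown subnetwork can make estimation more expensive by a constant factor, and these factors multiply when the choices are nested.

Our constants $c$ and $c'$ are extremely small. We do not determine the exponent, and MPE is not intended as a practical method.

## 2 Problem Formulation

Let $G=(V,E)$ be a directed acyclic graph (DAG) with $n$ edges, no isolated vertices, and terminals $s,t$. Parallel edges are allowed. Each edge $e$ is an arm whose pulls give independent $1$-sub-Gaussian rewards with unknown mean $w(e)$. The decision class $\mathcal M$ consists of the $s$–$t$ paths, and the path $M_*$ of maximum weight is assumed unique. The learner knows $G$. An algorithm is *$\delta$-correct* if it returns $M_*$ with probability at least $1-\delta$ on every instance. We write $T$ for its number of pulls.

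Following [6], the *gap* $\Delta_e$ is the least value of $w(M_*)-w(M)$ over paths $M$ that disagree with $M_*$ on $e$. It is infinite if there is no such path. The *hardness* is $\mathbf H=\sum_e\Delta_e^{-2}$.

The *width* is the least $k$ with the following property. For all $M,M'\in\mathcal M$ and $e\in M\triangle M'$, there is a set $b\subseteq M\triangle M'$ with $e\in b$ and $|b|\le k$ such that $M\triangle b$ and $M'\triangle b$ both belong to $\mathcal M$. For paths, the width is at most $|V|$ [6, Fact 5].

Put $\Lambda=\ln(3+n+\mathbf H)$. Call $\beta$ *admissible* if some $0.1$-correct algorithm satisfies $T\le(|V|^\beta\mathbf H+n)\Lambda^{O(1)}$ with probability at least $0.9$ on every instance. The *width exponent* $\alpha$ of paths is the infimum of the admissible $\beta$.

## 3 Algorithm, Hub Sketches and Sample Complexity

In this section we describe MPE and state its guarantee. The proofs are in Appendix A.

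**Probes and tables.** It is convenient to separate the noise from the combinatorics. A *probe* $(e,\eta)$ costs $\eta^{-2}$ and returns a number within $\eta$ of $w(e)$. The answers are arbitrary, but fixed in advance.

Let $D(u,v)$ be the largest weight of a $u$–$v$ path, with $D(u,u)=0$ and $D(u,v)=-\infty$ if there is none. An *$\varepsilon$-table* is a function $L$ with $D-\varepsilon\le L\le D$ on all pairs of vertices.

**Algorithm.** MPE computes increasingly accurate tables and discards the edges that they show to be suboptimal. To *simplify* a graph, we delete the edges on no $s$–$t$ path and contract the edges on every $s$–$t$ path.

> **Algorithm 1** MPE: Multiscale Path Elimination
>
> For $p=0,1,2,\dots$:
> 1. Simplify the graph. If no edge remains, return the contracted edges.
> 2. Set $\varepsilon_p=|V|^{1-c/2}2^{-p}$, where $V$ is the original vertex set.
> 3. Compute an $\varepsilon_p$-table $L$ and edge estimates $\underline w$ with $w-\varepsilon_p\le\underline w\le w$. Allow each of these two tasks failure probability $\delta_p=\delta/(4(p+1)^2)$.
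> 4. Delete every edge $e=(u,v)$ with $L(s,u)+\underline w(e)+L(v,t)<L(s,t)-3\varepsilon_p$.

### 3.1 Sample complexity

**Theorem 1.** *There is an absolute constant $c>0$ such that, for every DAG and every $\delta\in(0,1/2)$, with probability at least $1-\delta$, MPE returns $M_*$ and*
$$T=O\big((|V|^{2-c}\mathbf H+n)\,\Lambda\ln(\Lambda/\delta)\big).$$

The saving comes from the tables. On a graph with $N$ vertices, probing every edge to accuracy about $\varepsilon/N$ gives an $\varepsilon$-table at cost $O(nN^2/\varepsilon^2)$. Randomization improves this polynomially.

**Theorem 2.** *There are absolute constants $A,c>0$ with the following property. For every DAG with $N$ vertices and $n$ edges, every $\varepsilon>0$ and every $\delta\le1/4$, a randomized procedure returns an $\varepsilon$-table with probability at least $1-\delta$, at expected probe cost at most*
$$U=A\,nN^{2-c}\varepsilon^{-2}\ln(1/\delta).\tag{1}$$

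**Hub sketch.** The proof is recursive, and its main obstacle is that a path may enter and leave a subgraph through many different vertices. We reduce these to a few. An *$(h,\varepsilon)$-sketch* consists of a set $Z$ of at most $h$ *hubs* and a function $L\le D$ such that, for all $u,v$,
$$D(u,v)-\varepsilon\le\max\Big\{L(u,v),\ \max_{z,z'\in Z}\big[L(u,z)+D(z,z')+L(z',v)\big]\Big\}.\tag{2}$$

A sketch leaves only the weights between hubs undetermined, and we compute one at cost $h^{-0.1}U$. After sketching a large constant number of subgraphs, only a constant number of unknowns remain. We then show that a small random fraction of these unknowns suffices.

### 3.2 An example

**Example 1** (A chain with a bypass). *Place $k$ pairs of parallel edges in series, all with mean zero, and add an $s$–$t$ edge with mean $\Delta\le1$. Then $\mathbf H=(2k+1)/\Delta^2$. The bounds of [6] and [5], and the Gaussian width bound of [9], are all of order at least $k^3/\Delta^2$. Theorem 1 gives $\tilde O(k^{3-c}/\Delta^2)$.*

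## 4 Lower Bound

We now show that the exponent cannot be lowered to one. Let $G_0$ be a single edge. Let $G_{k+1}$ consist of $m$ copies of $G_k$ in series, together with a *bypass* edge joining the two ends.

The graph $G_k$ is series-parallel, with $|V|=m^k+1$ and $n\le2|V|$. For $k\ge1$ its width is exactly $|V|$, because the union of the bypass and the path through all vertices contains no other $s$–$t$ path.

**Theorem 3.** *There are absolute constants $m$ and $c'>0$ with the following property. Fix $k\ge1$, $\Delta>0$ and a $0.1$-correct algorithm for $G_k$. Then there is an instance with unit-variance Gaussian rewards and all gaps at least $\Delta$ on which, with probability at least $1/2$,*
$$T\ \ge\ \frac{|V|^{2+c'}}{5000\,\Delta^2}\ \ge\ 10^{-4}\,|V|^{1+c'}\,\mathbf H.$$
*Up to constant factors, the same bounds hold for matchings in a family of bipartite graphs.*

The proof is in Appendix B. Taking $\Delta=1$ and combining with Theorem 1 answers our question.

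**Corollary 1.** *The width exponent satisfies $1<\alpha<2$. This remains true when only the graphs $G_k$ are allowed.*

Theorem 3 concerns fixed confidence. Chen et al. [5] show that, as $\delta\to0$, the sample complexity has order $\mathsf{Low}\cdot\ln(1/\delta)$, where
$$\mathsf{Low}=\min\Big\{\sum_e\tau_e:\ \sum_{e\in M\triangle M_*}\tau_e^{-1}\le\big(w(M_*)-w(M)\big)^2\ \text{ for all }M\in\mathcal M\Big\}.$$
The allocation $\tau_e=|V|/\Delta_e^2$ is feasible. Indeed, $M\triangle M_*$ splits into detours of at most $|V|$ edges. The loss $g_i$ of a detour is at least the gap of each of its edges, and $\sum g_i^2\le(\sum g_i)^2$. Hence $\mathsf{Low}\le|V|\mathbf H$, and Theorem 3 exceeds the largest value that this lower bound can take.

## 5 Related Work

The bounds of [6] were refined by Gabillon et al. [7], Chen et al. [5], Cao and Krishnamurthy [4], and Katz-Samuels et al. [9]. The closest work is [5]. It attains $\mathsf{Low}$ up to a factor $\ln|\mathcal M|$ and further logarithms, and it uses a set design to show that the factor $\ln|\mathcal M|$ is necessary for some decision classes. In linear bandits, Maiti et al. [10] and the preprint [14] show that estimating an optimal value can be polynomially cheaper than finding a good action.

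Our upper bound uses several established ideas. Correcting cheap estimates with a few accurate ones comes from multilevel Monte Carlo [8], and routing paths through a hitting set goes back to Ullman and Yannakakis [13]. Lemma 1 is related to Newman's tester for bounded-width branching programs [11] and to the multiscale algorithm of Saks and Seshadhri [12].

Our lower bound compares priors that agree on linear functions but differ on a nonsmooth one, as in Cai and Low [3]. Lower bounds for adaptive estimation of nested expectations appear in [15]. Amplifying a small advantage by recursive composition is standard in query complexity [1, 2].

## 6 Conclusion

At fixed confidence, the worst-case cost of finding an optimal path involves a fractional power of $|V|$. Its value remains open. We also do not know whether Theorem 1 extends to matchings, or whether $|V|$ can be replaced by the width when the width is much smaller.

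## A Analysis of MPE (Theorems 1 and 2)

**Notations.** To split a DAG with $N$ vertices into $k\le N$ *windows*, we cut a topological order into $k$ intervals of at most $2N/k$ vertices. Each window is identified with its induced subgraph. The remaining edges are *crossing* edges. A path meets each window in at most one segment and uses fewer than $k$ crossing edges.

A *lower $\eta$-estimate* of an edge lies in $[w(e)-\eta,w(e)]$ and costs $4/\eta^2$. Reachability is known, so we require every returned table, even an incorrect one, to vanish on the diagonal and to be finite exactly on reachable pairs.

### A.1 Preparatory Lemma

The first lemma estimates all path weights while reading few of the unknown edges.

**Lemma 1** (Sampling Lemma). *Let $J\ge2$ be an integer, $r=J^{10}$ and $\ell=r^{2J}$. Consider a DAG with weights $w=b+x$. Suppose that $b$ is known, $\|x\|_\infty\le1$, and $x$ is supported on a known set of at most $\ell/3$ marked edges. There is a procedure that, with probability at least $0.99$, estimates every finite $D(u,v)$ within $14\ell/J$. It reads $x$ on a random set that is independent of $x$ and contains each marked edge with probability $O(J^{-5})$.*

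*Proof.* **Step (1): A layered graph.** Let $D_0$ give the best path weights that use no marked edge. These are known. Let $Y$ be the set of endpoints of marked edges, so $|Y|\le\ell$. It suffices to estimate $D$ on $Y\times Y$, since
$$D(u,v)=\max\Big\{D_0(u,v),\ \max_{y,y'\in Y}\big[D_0(u,y)+D(y,y')+D_0(y',v)\big]\Big\}.$$

Sort the marked edges by the topological order of their tails. Form layers $0,\dots,\ell$, each a copy of $Y$. Each of the $\ell$ *steps* between consecutive layers has an edge $y\to y'$ of weight $D_0(y,y')$ whenever this is finite. Step $2i$ also contains the $i$-th marked edge. The best weight from $y$ in layer $0$ to $y'$ in layer $\ell$ is then $D(y,y')$. We work in this graph from now on.

**Step (2): Live steps and guides.** For each $0\le i\le2J$, partition the steps into consecutive *blocks* of length $r^i$. Suppose a path $P$ traverses a block $B$. Among paths across $B$ with the same two ends as $P\cap B$, let $b_B(P)$ and $w_B(P)$ be the largest $b$-weight and the largest $w$-weight.

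Call a step of $B$ *live* if it has a marked edge lying on such a path of $b$-weight at least $b_B(P)-3|B|$. Let $I_B(P)$ be the set of live steps. If $P\cap B$ is optimal for $b$ or for $w$, its $b$-weight is at least $b_B(P)-2|B|$. Its marked edges then lie in live steps, so
$$|x(P\cap B)|\le|I_B(P)|.\tag{3}$$

Draw $j$ uniformly from $\{1,\dots,J\}$. Call the blocks of lengths $r^{2j}$, $r^{2j-1}$ and $r^{2j-2}$ *large*, *medium* and *small*. For each large block $B$ and each connected pair $(u,v)$ of its ends, choose a *guide* path $Q$ from $u$ to $v$ that maximizes
$$b(Q)+\sum_{\text{small }f\subseteq B}|I_f(Q)|.\tag{4}$$
The guide does not depend on $x$. It is $b$-optimal within each small block, and $b(Q)\ge b_B(Q)-|B|$. Define
$$F_B(u,v)=\sum_{\text{medium }C\subseteq B}w_C(Q).$$

**Step (3): An exchange.** Let $P$ be a $w$-optimal $u$–$v$ path across $B$. Put $d_B=|I_B(P)|-\sum_f|I_f(P)|$, where the sum is over small blocks in $B$. We claim that $d_B\ge0$ and
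$$w(P)-2d_B-18|B|/r\ \le\ F_B(u,v)\ \le\ w(P).\tag{5}$$
The upper bound holds because $F_B(u,v)$ is the weight of a $u$–$v$ path.

Both $P$ and $Q$ have $b$-weight at least $b_B(P)-2|B|$. Rerouting either through the marked edge of one of its live steps in a small block $f$ loses at most a further $3|f|\le|B|$. Hence $I_f(P)$ and $I_f(Q)$ are subsets of $I_B(P)$. This gives $d_B\ge0$. Calling $f$ *shared* when $I_f(P)\cap I_f(Q)\neq\emptyset$, it also gives
$$\sum_{f\text{ not shared}}|I_f(Q)|\le d_B.\tag{6}$$

In a shared block $f$, we can reroute both paths through a common edge and exchange their continuations. This lowers the sum of their $b$-weights by at most $6|f|$. In every medium block with at least two shared blocks, perform this exchange in the first and in the last of them. Let $R$ be the resulting path that agrees with $Q$ at the boundaries of the medium blocks, and let $R'$ be the other path.

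Call the first and last shared blocks of each medium block *exceptional*, including a lone shared block. Their total length $z$ is at most $2|B|/r$. Every other small block is of one of two kinds:

- *inner*, where $R=P$ and $R'=Q$;
- *outer*, where $R=Q$, $R'=P$, and the block is not shared.

Let $p$ and $q$ be the sums of $|I_f(P)|$ and of $|I_f(Q)|$ over the outer blocks. Then
$$\begin{aligned}
b(R)+b(R')&\ge b(P)+b(Q)-6z,\\
b(Q)-b(R')&\ge p-q-z,\\
x(R)-x(P)&\ge-p-q-2z.
\end{aligned}$$
The first line is the cost of the exchanges. The second holds because $Q$ maximizes (4). The third follows from (3). Adding them gives $w(R)\ge w(P)-2q-9z$. Now $q\le d_B$ by (6), and $F_B(u,v)\ge w(R)$. This proves (5).

**Step (4): Sampling.** Each $b_C(Q)$ is known, and $|w_C(Q)-b_C(Q)|\le|C|$. In every large block, draw $\lceil2J^2\ln(12\ell^3)\rceil$ medium blocks independently and uniformly, and read their marked edges. Estimate $\sum_C(w_C(Q)-b_C(Q))$ by $r$ times the sample average. There are at most $\ell^3$ triples $(B,u,v)$. By Hoeffding's inequality, with probability at least $5/6$ this estimates every $F_B(u,v)$ within $|B|/J$.

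To estimate $D(y,y')$, maximize the sum of these estimates over the vertices used at the boundaries of the large blocks. Fix an optimal path $P$ for $(y,y')$. Let $v_i\in[0,\ell]$ be the sum of $|I_B(P)|$ over all blocks of length $r^i$. Then $\sum_Bd_B=v_{2j}-v_{2j-2}$ is nonnegative, and by telescoping its expectation is at most $\ell/J$. It is therefore at most $6\ell/J$ with probability at least $5/6$.

By (5), with probability at least $2/3$ the error for this pair is at most $13\ell/J+18\ell/r\le14\ell/J$. The medians of $O(\ln\ell)$ independent repetitions are accurate for all pairs with probability $0.99$. Each marked edge is read with probability $O(J^2\ln^2\ell/r)=O(J^{-5})$. ∎

### A.2 Main Lemmas

We prove two statements together, by induction on the number $N$ of vertices. Both concern all $\varepsilon>0$ and $\delta\le1/4$, with $U$ as in (1). Lemma 2 fixes the constant $h_0$, and Lemma 3 then fixes $A$ and $c$.

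- **(T)** An $\varepsilon$-table can be computed with failure probability $\delta$ at expected cost at most $U$.
- **(S)** For every real $h\ge h_0$, an $(h,\varepsilon)$-sketch can be computed with failure probability $\delta$ at expected cost at most $h^{-0.1}U$. At most $h$ hubs are returned, even on failure.

The next lemma builds a sketch from sketches of the windows that have more hubs.

**Lemma 2.** *There is an absolute constant $h_0$ such that the following holds for all $A\ge1$ and $0<c\le0.01$. If (T) and (S) hold for graphs with fewer than $N$ vertices, then (S) holds for graphs with $N$ vertices.*

*Proof.* If $h\ge N$, make every vertex a hub, and let $L$ be $0$ on the diagonal and $-\infty$ elsewhere. Otherwise set
$$k=\lceil h^{0.1}\rceil,\qquad\rho=h^{-0.8},\qquad\eta=\varepsilon/(8k),\qquad\zeta=\varepsilon/20.$$
Split the graph into $k$ windows, where window $i$ has $N_i$ vertices and $n_i$ edges. Give each of its vertices $y$ the mass $1/N_i+\deg_i(y)/(2n_i)$, where $\deg_i$ is the degree within the window. Omit the second term if $n_i=0$. Each window has total mass at most $2$.

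Perform the following steps, allowing every recursive call failure probability $\delta/h^3$.

1. Obtain lower $\eta$-estimates of the crossing edges.
2. Compute an $(h^{1.1},\eta)$-sketch $(Z_i,L_i)$ of each window.
3. Compute a $\zeta$-table $C_i$ of each window.
4. For each reachable pair $z,z'\in Z_i$, let $I(z,z')$ consist of the vertices $y$ of the window with
$$C_i(z,y)+C_i(y,z')\ge C_i(z,z')-2\zeta.$$
Call the pair *thin* if $I(z,z')$ has mass at most $\rho$, and *thick* otherwise. For a thin pair, compute an $\eta$-table of the subgraph induced by $I(z,z')$, and record its $(z,z')$ entry.
5. Choose a set $Z$ that meets $I(z,z')$ for every thick pair.

Also record the values from steps 1–3. Let $L(u,v)$ be the largest sum of recorded values along a chain of distinct vertices from $u$ to $v$, with $L(u,u)=0$.

**Size.** A window has at most $h^{2.2}$ thick pairs. By averaging, in any collection of their sets some vertex meets at least a $\rho/2$ fraction. Greedy selection therefore gives $|Z|=O(k\rho^{-1}\ln h)=O(h^{0.9}\ln h)$, which is at most $h$ when $h_0$ is large.

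**Correctness.** There are at most $h^3$ calls, so all succeed with probability at least $1-\delta$. Assume that they do. Every recorded value is then a lower bound, so $L\le D$. Also, $I(z,z')$ contains every optimal $z$–$z'$ path, so the value recorded for a thin pair is at least $D(z,z')-\eta$.

Take an optimal $u$–$v$ path. Replace its crossing edges by their estimates and its window segments by the expressions (2). Then replace each thin term $D(z,z')$ by its recorded value. This loses at most $3k\eta$, and leaves a chain of recorded values and thick terms. If there is no thick term, $L(u,v)\ge D(u,v)-\varepsilon$.

Otherwise, replace the first and the last thick term, which may coincide, by $C_i(z,y)+C_i(y,z')$ with $y\in Z\cap I(z,z')$. This loses at most $6\zeta$. Let $y_1,y_2$ be the inserted hubs. The chain contains only recorded values before $y_1$ and after $y_2$, so its sum is at most $L(u,y_1)+D(y_1,y_2)+L(y_2,v)$. Since $3k\eta+6\zeta<\varepsilon$, we obtain (2).

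**Cost.** The subgraph of a thin pair has at most $\rho N_i$ vertices and $\rho n_i$ edges. Using $N_i\le2N/k$, $\sum n_i\le n$ and $N>h$, the expected costs of steps 1–4, divided by $U$, are
$$O(h^{-1}),\qquad O(h^{-0.11}k^c\ln h),\qquad O(k^{c-2}\ln h),\qquad O(h^{2.2}\rho^{3-c}k^c\ln h).$$
The implied constants are absolute. For $c\le0.01$ the sum is $O(h^{-0.109}\ln h)$, which is at most $h^{-0.1}$ when $h_0$ is large. ∎

We now combine sketches with the Sampling Lemma.

**Lemma 3.** *There are absolute constants $A\ge8$ and $0<c\le0.01$ such that, if (T) and (S) hold for graphs with fewer than $N$ vertices, then (T) holds for graphs with $N$ vertices.*

*Proof.* Let $J$ be a large constant and let $\ell$ be as in Lemma 1. Set
$$h=J^{0.1}\ge h_0,\qquad K=J^{0.6},\qquad k=\lfloor\ell/(3h^2)\rfloor,\qquad c=\min\{0.01,\ 1/\log_2k\}.$$
Thus $k^c\le2$ and $\ln k=O(J\ln J)$. If $N\le k$, lower $(\varepsilon/N)$-estimates of all edges give a table at cost $4nN^2/\varepsilon^2\le U$.

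Otherwise, split the graph into $k$ windows and put $\eta=\varepsilon/(10k)$. One *run* uses the following objects, generated with independent randomness.

1. Lower $\eta$-estimates of the crossing edges.
2. A $K\eta$-table $C_i$ of each window, with failure probability $1/(100k)$.
3. An $(h,\eta)$-sketch $(Z_i,L_i)$ of each window, with failure probability $1/J$.
4. An $\eta$-table $F_i$ of each window, with failure probability $1/(100k)$. Its random seed is fixed now, but it is computed only if one of its entries is requested.

Clip the entries of $L_i$ and $F_i$ to $[C_i,C_i+K\eta]$. If $C_i$ is correct, clipping preserves their correctness.

**An auxiliary DAG.** Take copies $v^{\rm in},v^{\rm out}$ of every vertex and copies $z^1,z^2$ of every hub. A crossing edge $(u,v)$ becomes $u^{\rm out}\to v^{\rm in}$, weighted by its estimate. Within window $i$, include the following edges whenever their weights are finite:

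- $u^{\rm in}\to v^{\rm out}$, $u^{\rm in}\to z^1$ and $z^2\to v^{\rm out}$, weighted by the corresponding entries of $L_i$;
- marked edges $y^1\to z^2$ for $y,z\in Z_i$, with weight $F_i(y,z)$.

Let $D'(u,v)$ be the best weight from $u^{\rm in}$ to $v^{\rm out}$.

With probability at least $0.98-K/J$, all the tables $C_i,F_i$ are correct and at most $k/K$ sketches fail. Assume this. The best route through a window with a correct sketch never overestimates $D$, and underestimates it by at most $2\eta$. Through any other window it overestimates by at most $2K\eta$ and underestimates by at most $K\eta$. Including the crossing edges,
$$D-4k\eta\le D'\le D+2k\eta.$$

There are at most $kh^2\le\ell/3$ marked edges, and the weight of each is within $K\eta$ of a known entry of $C_i$. After rescaling, Lemma 1 estimates $D'$ within
$$14\ell K\eta/J\le84J^{-0.2}k\eta\le k\eta.$$
For large $J$, one run therefore estimates all of $D$ within $5k\eta=\varepsilon/2$ with probability at least $2/3$. Take entrywise medians over $O(\ln(1/\delta))$ runs, and subtract $\varepsilon/2$ off the diagonal. The result is an $\varepsilon$-table with probability at least $1-\delta$.

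**Cost.** Measure cost in units of $AnN^{2-c}\varepsilon^{-2}$. Computing $\eta$-tables of all windows, each with failure probability $\delta'$, would cost at most $400k^c\ln(1/\delta')\le800\ln(1/\delta')$ units. A given $F_i$ is requested with probability $O(h^2J^{-5})$, independently of its seed. Thus the four parts of a run have expected costs
$$O(1/A),\qquad O(K^{-2}\ln k),\qquad O(h^{-0.1}\ln J),\qquad O(h^2J^{-5}\ln k).$$
The implied constants are absolute, and all four terms tend to zero as $A,J\to\infty$. For large enough $A$ and $J$, all the runs together cost at most $\ln(1/\delta)$ units, which is $U$. ∎

### A.3 Proof of Theorems 1 and 2

Lemmas 2 and 3 prove Theorem 2 by induction on $N$. It remains to implement and analyze MPE.

**Step (1): Simulating probes.** Let $n_p$ be the number of edges after simplification in phase $p$. Run the procedure of Theorem 2 with failure probability $0.1$. Abort it, returning an arbitrary table, if its cost would exceed ten times the bound (1). This cap is $O(n_p4^p)$.

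Give each arm a fresh stream of rewards. Answer a probe $(e,\eta)$ by the mean of the first $q$ rewards of $e$, where $q$ is the least integer with $2\ln(40nq^2)/q\le\eta^2$. By a union bound, all possible answers are valid with probability at least $0.9$. The run is therefore correct with probability at least $0.7$, and it always uses $O(n_p4^p\ln(2n4^p))$ pulls.

Entrywise medians of $O(\ln(1/\delta_p))$ independent runs give the table required by MPE. Direct sampling gives $\underline w$ within the same budget. Since $2\sum_p\delta_p<\delta$, we may assume that all phases succeed.

**Step (2): Elimination.** An edge $e=(u,v)$ of $M_*$ satisfies
$$L(s,u)+\underline w(e)+L(v,t)\ge D(s,t)-3\varepsilon_p,$$
so it is never deleted. Conversely, every edge surviving phase $p$ lies on a path within $4\varepsilon_p$ of the optimum. Hence a surviving edge $e\notin M_*$ has $\Delta_e\le4\varepsilon_p$.

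Now let $e\in M_*$ remain after the next simplification. Cut the topological order of phase $p$ just after the tail of $e$. Every $s$–$t$ path crosses this cut exactly once. Since $e$ was not contracted, another surviving edge crosses it, and every path through that edge avoids $e$. So again $\Delta_e\le4\varepsilon_p$.

**Step (3): Counting pulls.** An edge $e$ is thus present in phase $p\ge1$ only if $4^p\le64|V|^{2-c}\Delta_e^{-2}$. Consequently MPE returns $M_*$ after $O(\Lambda)$ phases, and
$$\sum_pn_p4^p\le n+O(|V|^{2-c}\mathbf H).$$
Together with Step (1), this proves Theorem 1. ∎

## B Proof of Lower Bound (Theorem 3)

**Notations.** The letters in this appendix are unrelated to those of Appendix A. Fix an integer $S$ with $\ln S\ge25600$, and set
$$a=2^{-S-1},\qquad K=128/a^2,\qquad m=16K/a^2,\qquad s_j=2^{-j}\quad(1\le j\le S).$$
Define a probability measure $\pi$ and a signed measure $\sigma$ by
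$$\pi(0)=\frac12,\qquad\pi(\pm s_j)=\frac1{4S},\qquad\sigma(\pm s_j)=\frac a{4Ss_j},\qquad\sigma(0)=-\sum_j\frac a{2Ss_j}.$$
Then $\sigma$ has total mass zero, $|\sigma|\le\pi/2$, and $\int x^+\,d\sigma=a/4$, where $x^+=\max\{x,0\}$.

For $\theta\in[-1,1]$ and a scale $\gamma>0$, we define a prior $\Pi_k^\theta$ on the means of $G_k$. Let $Y_k$ be the weight of the best path, and let $\mu_k$ be its expectation under $\Pi_k^0$.

- Under $\Pi_0^\theta$, the edge has mean $\pm\gamma$ with probability $(1\pm\theta/2)/2$.
- Under $\Pi_{k+1}^\theta$, draw $x\sim\pi+\theta\sigma$. Draw the $m$ copies independently from $\Pi_k^x$, and give the bypass the fixed mean $m\mu_k$.

Each prior has finite support and is affine in $\theta$. Its density with respect to $\Pi_k^0$ is $1+\theta g_k$ for a function $g_k$ with $|g_k|\le1/2$. In particular, $Y_k$ has expectation $\mu_k+\theta d_k$ for some number $d_k$, which is proportional to $\gamma$.

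### B.1 Main Lemmas

The first lemma measures the effect of $\theta$ on the best path.

**Lemma 4.** *We have $d_0=\gamma/2$ and $d_{k+1}\ge mad_k/8$. Under every $\Pi_k^\theta$, the variance of $Y_k$ is at most $Kd_k^2$.*

*Proof.* The claims for $G_0$ are immediate. For the induction step, let $W$ be the sum of the best path weights of the $m$ copies, minus $m\mu_k$. Then $Y_{k+1}=m\mu_k+W^+$. Given $x$, the variable $W$ has mean $md_kx$ and standard deviation at most $d_k\sqrt{mK}=mad_k/4$. Since $|\sigma|$ has total mass at most $1/2$,
$$d_{k+1}=\int\mathbb E[W^+\mid x]\,d\sigma\ \ge\ \frac{mad_k}4-\frac12\cdot\frac{mad_k}4=\frac{mad_k}8.$$
Finally, $\operatorname{Var}Y_{k+1}\le\mathbb EW^2\le2m^2d_k^2\le Kd_{k+1}^2$. ∎

The second lemma measures the effect of $\theta$ on the observations. An *experiment* is a randomized adaptive sampling rule with a bounded number $T$ of pulls. The likelihood ratio of its transcript under $\Pi_k^\theta$ against $\Pi_k^0$ is $1+\theta U$. Here the *score* $U$ is the posterior mean of $g_k$ under $\Pi_k^0$, so $|U|\le1/2$.

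For an experiment on $G_{k+1}$, let $Q_x$ and $\mathbb E_x$ denote the transcript law and expectation when the copies are drawn independently from $\Pi_k^x$, for a fixed $x\in[-1,1]$.

**Lemma 5.** *Let $\kappa_k=(\gamma^2/4)(a^2/128)^k$.*

*(a) Every experiment on $G_k$ satisfies $\mathbb EU^2\le\kappa_k\,\mathbb ET$ under $\Pi_k^0$.*

*(b) Every experiment on $G_{k+1}$ satisfies $\mathrm{KL}(Q_x\|Q_y)\le12\kappa_k(x-y)^2\,\mathbb E_xT$.*

*Proof.* For $k=0$, Pinsker's inequality bounds $\mathbb E(2U)^2$ by twice the mutual information between the sign of the mean and the transcript. This information is at most the average divergence from the transcript law of a zero-mean arm, which is $\gamma^2\mathbb ET/2$. This proves (a) for $k=0$. We now assume (a) for $k$, and prove (b) for $k$ and (a) for $k+1$.

**Step (1): Factorization.** Suppose copy $i$ is drawn from $\Pi_k^{x_i}$. The choices of the sampling rule cancel in likelihood ratios. The ratio against $Q_0$ is therefore $\prod_i(1+x_iU_i)$, where $U_i$ is the score computed from the observations in copy $i$. Put
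$$B=\sum_iU_i,\qquad R=\sum_iU_i^2.$$
The ratio has $Q_0$-expectation one for all $x_1,\dots,x_m$. Hence $\mathbb E_0U_iU_{i'}=0$ for $i\ne i'$, and $\mathbb E_0B^2=\mathbb E_0R$.

Fix $x$ and $i$. Simulating the other copies from $\Pi_k^x$ gives an experiment on copy $i$ with score $U_i$. Its law at parameter $x$ has density in $[1/2,3/2]$ with respect to its law at parameter $0$. Applying (a), changing measure on both sides, and summing over $i$ gives
$$\mathbb E_xR\le3\kappa_k\,\mathbb E_xT.\tag{7}$$

Let $r_i=(1+xU_i)/(1+yU_i)$. Its reciprocal is the likelihood ratio for changing the parameter of copy $i$ alone, so $\mathbb E_x[1/r_i]=1$. Thus
$$\mathbb E_x\ln r_i\le\mathbb E_x[r_i-1]=\mathbb E_x\frac{(r_i-1)^2}{r_i}\le4(x-y)^2\,\mathbb E_xU_i^2.$$
Summing over $i$ and using (7) proves (b).

**Step (2): The next score.** Write $L_x=\prod_i(1+xU_i)$ and $\ell_j=(L_{s_j}+L_{-s_j})/2$. The score on $G_{k+1}$ is $U=X/Z$, where
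$$X=\int L_x\,d\sigma=\frac a{2S}\sum_j\frac{\ell_j-1}{s_j},\qquad Z=\int L_x\,d\pi=\frac12+\frac1{2S}\sum_j\ell_j.$$
Let $\mathbb E=\int\mathbb E_x\,d\pi$ be expectation under $\Pi_{k+1}^0$. Then $\mathbb EU^2=\mathbb E_0[X^2/Z]$. Split $X=X_1+X_2$, where $X_1$ contains the terms with $\ell_j\le\sqrt S$.

**Step (3): Small likelihood ratios.** Put $\rho=\sqrt{B^2+R}$. For $|y|\le1/2$ we have $y-y^2\le\ln(1+y)\le y$, and so
$$1-s_j^2R\le\ell_j\le\cosh(s_jB).$$
It follows that $|\ell_j-1|\le s_j^2\rho^2$ whenever $s_j\rho\le1$. For the other terms of $X_1$, use $|\ell_j-1|\le\sqrt S$. Summing two geometric series gives
$$|X_1|\le\frac a{2S}\big(2\rho+2\sqrt S\rho\big)\le\frac{2a\rho}{\sqrt S}.$$
We have $Z\ge1/2$. By (7) and $\pi(0)=1/2$, we also have $\mathbb E_0\rho^2=2\mathbb E_0R\le12\kappa_k\mathbb ET$. Therefore
$$\mathbb E_0[X_1^2/Z]\le\frac{96a^2\kappa_k}S\,\mathbb ET.\tag{8}$$

**Step (4): Large likelihood ratios.** The function $\psi(\ell)=\ell\ln\ell-\ell+1$ is nonnegative, and $\psi(\ell)\ge\ell(\ln S)/4$ for $\ell>\sqrt S$. By the Cauchy–Schwarz inequality,
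$$\frac{X_2^2}Z\le\frac{a^2}{2S}\sum_{j:\ \ell_j>\sqrt S}\frac{\ell_j}{s_j^2}\le\frac{2a^2}{S\ln S}\sum_j\frac{\psi(\ell_j)}{s_j^2}.$$
Since $\mathbb E_0\psi(L_x)=\mathrm{KL}(Q_x\|Q_0)$, convexity and (b) give
$$\mathbb E_0\psi(\ell_j)\le6\kappa_ks_j^2\big(\mathbb E_{s_j}T+\mathbb E_{-s_j}T\big).$$
Using $\pi(\pm s_j)=1/(4S)$, we obtain
$$\mathbb E_0[X_2^2/Z]\le\frac{48a^2\kappa_k}{\ln S}\,\mathbb ET.\tag{9}$$

Finally, $X^2\le2X_1^2+2X_2^2$. So (8) and (9) yield
$$\mathbb EU^2\le\frac{200a^2\kappa_k}{\ln S}\,\mathbb ET\le\kappa_{k+1}\,\mathbb ET.\qquad∎$$

### B.2 Proof of Theorem 3

We work on $G_{k+1}$ for $k\ge0$, and set $c'=1/\log_2m$. Choose $\gamma$ so that $md_k=2\Delta$. Lemma 4 and the definition of $\kappa_k$ give $d_k^2/\kappa_k\ge(2m^2)^k$. Hence
$$\tau:=\frac1{400\kappa_k}\ \ge\ \frac{2^km^{2k+2}}{1600\Delta^2}=\frac{(|V|-1)^{2+c'}}{3200\Delta^2}\ \ge\ \frac{|V|^{2+c'}}{5000\Delta^2}.$$

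Draw the copies with $x=-1$ or with $x=1$, and let $W$ be as in Lemma 4. By Chebyshev's inequality, $|W-2\Delta x|<\Delta$ with probability at least $1-a^2/4\ge0.99$. On this event, for $x=-1$, the bypass is the unique optimum and every gap is at least $\Delta$. For $x=1$, the bypass is not optimal.

Suppose that $\Pr[T>\tau]<1/2$ on every instance whose gaps are all at least $\Delta$. Truncate the algorithm after $\lfloor\tau\rfloor$ pulls, and let $\mathcal E$ be the event that it has stopped and returned the bypass. Then
$$Q_{-1}(\mathcal E)\ge0.99\,(0.5-0.1)>0.39,\qquad Q_1(\mathcal E)\le0.01+0.1=0.11.$$
Ties among the other paths do not affect the second bound, because the probability of $\mathcal E$ is continuous in the means and instances with a unique optimum are dense.

Pinsker's inequality now gives $\mathrm{KL}(Q_{-1}\|Q_1)\ge2(0.28)^2>0.15$. Lemma 5(b) bounds the same divergence by $48\kappa_k\tau=0.12$, a contradiction. This proves the first inequality of the theorem. The second follows from $\mathbf H\le n/\Delta^2\le2|V|/\Delta^2$.

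For matchings, take a left vertex $u^+$ for each $u\neq t$ and a right vertex $v^-$ for each $v\ne s$. Represent each edge $(u,v)$ by $u^+v^-$, and add an edge $v^+v^-$ of mean zero for every internal vertex $v$. Since $G_{k+1}$ is acyclic, perfect matchings correspond bijectively to $s$–$t$ paths, and weights are preserved.

Now add one large constant to all means, so that throughout the finite support of the priors every nonperfect matching trails the optimum by at least $\Delta$. The added arms and the common shift reveal nothing about $x$, so the preceding argument applies unchanged. The bipartite graph has $\Theta(|V|)$ vertices and edges, which gives the same bounds up to constant factors. ∎
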